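# Recursive algorithms, noise tails and the escape cost of chain recurrent sets

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the invariant measures of stochastic approximation algorithms with constant gain $\epsilon$, driven by a finite Markov chain, whose average vector field is locally Lipschitz and dissipative. The noise has a continuous covariance and a bounded moment $\mathbf E e^{\psi(|f|)}$, where $\psi$ is concave and $\psi(t)/\log t\to\infty$. The covariance may be singular everywhere, provided that a stabilizability condition holds along the component $C$ of the chain recurrent set under study. We show that suitable neighborhoods of $C$ have mass at most $\exp(\kappa\Lambda_\epsilon-c\psi(1/\epsilon))$, where the *escape cost* $\Lambda_\epsilon$ is defined from the vector field alone.

For linear $\psi$ this gives Benaïm's chaining number theorem under weaker hypotheses and with an exponential rate. For $\psi(t)=\lambda t^\gamma$ with $0<\gamma\le1$, the mass vanishes if $\Lambda_\epsilon=o(\epsilon^{-\gamma})$. For every $\gamma<1/2$, a planar example shows that $O(\epsilon^{-\gamma})$ is not enough.

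## 1. *Introduction*

Let $\mathcal X=\{1,\dots,m\}$. To each $x\in\mathbb R^d$ attach, measurably, a Markov matrix $K(x)$ on $\mathcal X$ and probability measures $\mu_x^1,\dots,\mu_x^m$ on $\mathbb R^d$. For a gain $\epsilon>0$ we study the Markov chain $(X_n,\Theta_n)$ given by

$$
X_{n+1}=X_n+\epsilon f_{n+1},\qquad 
\mathbf P(\Theta_{n+1}=j,\ f_{n+1}\in A\mid\mathcal F_n)=K_{\Theta_n,j}(X_n)\,\mu^j_{X_n}(A), \tag{1}
$$

where $\mathcal F_n$ is the past up to time $n$. Averaging the increments gives a vector field $F$ with flow $\Phi$. The problem is to locate the invariant measures of (1), as $\epsilon\to0$, from the dynamics of $F$.

Let $C$ be a component of the chain recurrent set which is not an attractor. Building on work of Freidlin and Wentzell, Ruelle and Kifer (see [**17**]), Benaïm [**4**, Theorem 3.7] proved that the mass of a neighborhood of $C$ tends to zero under four assumptions.

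- (B1) Near the global attractor, $K(x)$ is irreducible and aperiodic. Each $\mu_x^i$ has a density with respect to a fixed measure of bounded support, Lipschitz in $x$ and bounded above and below.
- (B2) The noise is nondegenerate at every point of the limit set $L(\Phi|C)$.
- (B3) Both $C$ and the set $C^+$ lying downstream of $C$ are isolated.
- (B4) The chaining number of $L(\Phi|C)$ is less than $2$.

Large deviation methods were later applied to cooperative algorithms [**5**], to diffusions [**10**, **25**] and to stochastic gradient descent [**3**]. These works use light tails and nondegenerate noise. A second line of work, due to Fort and Pagès [**13**] and continued by Attali [**2**] and by Li and Wu [**20**], needs little more than second moments. It treats unstable equilibria of systems with a Lyapunov function.

This paper replaces the large deviation principle by an estimate which holds uniformly over long paths (Proposition 7.1). Under the standing hypotheses of §2, it improves Benaïm's theorem in three ways.

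*Tails.* Assumption (B1) is replaced by continuity of the covariance and a moment bound, which may be much weaker than an exponential moment. The tails that our theorem allows are set by the escape cost, which counts the duration of a pseudo-orbit as well as its jumps. For tails $e^{-\lambda t^\gamma}$ with $\gamma<1/2$, the resulting threshold is sharp among Lipschitz fields. In particular, Benaïm's theorem fails if one only asks for moments of all orders, even when $C$ is a single equilibrium in the plane.

*Degeneracy.* Assumption (B2) is replaced by a stabilizability condition, which we call excitation. It requires no noise in the stable directions or along the flow, and noise of rank one can satisfy it in any dimension.

*Dynamics.* The main inequality needs neither (B3) nor (B4). Given an exponential moment and excitation, (B4) and the isolation of $C$ yield an exponentially small mass, with no assumption on $C^+$.

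Our moment condition implies moments of all orders, and excitation concerns every unstable direction. So the finite variance results just quoted are not special cases of ours. We do not prove sharpness for $\gamma\ge1/2$.

Several tools are borrowed. The Poisson equation is used as in [**6**], the exponential drift argument is in the style of Hajek [**14**], and lower bounds by relative entropy are classical [**11**]. Excitation adapts the contraction metrics of Manchester and Slotine [**21**, **22**]. Its dynamical form is a version of the Hautus test [**15**], proved with a compactness argument of Mañé [**23**]. The escape cost is a rescaled Mañé action potential for the Lagrangian $|v-F(x)|^2$, whose relation to chain recurrence is studied in [**12**]. Stretched exponential exit times from a well under Weibull jumps appear in [**16**].

*Example 1.1. Gradient descent with momentum.* Let $U_1,\dots,U_m$ be $C^2$ functions on $\mathbb R^k$, sampled by an irreducible chain $\Theta_n$, and set

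$$
x_{n+1}=x_n+\epsilon y_n,\qquad y_{n+1}=y_n-\epsilon\big(y_n+\nabla U_{\Theta_{n+1}}(x_n)\big).
$$

The measures $\mu^i_{(x,y)}$ are moving Dirac masses, and the noise acts on $y$ only. Thus (B1) and (B2) both fail. We return to this process in §4.

*Outline of contents.* The hypotheses and definitions are in §2 and the results in §3. Applications and counterexamples occupy §4. The deterministic criteria are proved in §5. The mass away from the chain recurrent set is bounded in §6, and §7 proves the main theorem.

## 2. *Basic definitions and main hypotheses*

We write $\nu^\epsilon$ for an arbitrary invariant probability measure of (1), and $\nu^\epsilon(V)$ for $\nu^\epsilon(V\times\mathcal X)$. The transition operator is $\Pi$, and $\mathbf E_n=\mathbf E(\cdot\mid\mathcal F_n)$. The positive constants $c,\kappa$ may change from line to line, but never depend on $\epsilon$ or $\nu^\epsilon$. Hypotheses 2.1 and 2.2 are assumed throughout.

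HYPOTHESIS 2.1.

(i) *The matrix $K(x)$ and the means $\hat f_i(x)=\int f\,\mu_x^i(df)$ are locally Lipschitz in $x$. Each $K(x)$ has a single recurrence class, hence a unique invariant probability $\pi(x)$.*

(ii) *The field $F=\sum_i\pi_i\hat f_i$ is dissipative: it generates a semiflow $\Phi$ with a compact invariant set $\mathcal A$ that attracts every compact set.*

By (i), $\pi$ and $F$ are locally Lipschitz and $I-K(x)+\mathbf 1\pi(x)$ is invertible. So the Poisson equation $g-K(x)g=w$ can be solved whenever $\sum_i\pi_i(x)w_i=0$, by a solution operator which is locally Lipschitz in $x$.

HYPOTHESIS 2.2. *There are a neighborhood $D$ of $\mathcal A$ and a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, with $\psi(0)=0$ and $\psi(t)/\log t\to\infty$, such that*

$$
\sup_{x\in D,\ i\in\mathcal X}\int e^{\psi(|f|)}\,\mu_x^i(df)<\infty .
$$

*The covariance matrices of the $\mu_x^i$ are continuous on $D$.*

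Shrinking $D$, we take it bounded, open and positively invariant. By concavity, for $\epsilon\le1$ and $t\ge0$,

$$
\psi(1/\epsilon)\min(\epsilon t,1)\le\psi(t),\qquad \epsilon\psi(1/\epsilon)\le\psi(1). \tag{2}
$$

*The covariance.* Let $\hat g(x)$ solve the Poisson equation with $w_i=\hat f_i(x)-F(x)$. Put $u_i=(K\hat g)_i$ on $D$, and extend $u_i$ to a bounded Lipschitz map on $\mathbb R^d$. Define

$$
Y_n=X_n+\epsilon u_{\Theta_n}(X_n),\qquad 
\xi_{n+1}=f_{n+1}+u_{\Theta_{n+1}}(X_n)-u_{\Theta_n}(X_n)-F(X_n).
$$

On $D$ we have $K(\hat f+u)=u+F$. Hence, when $X_n\in D$,

$$
Y_{n+1}-Y_n=\epsilon\big(F(X_n)+\xi_{n+1}\big)+O(\epsilon^2|f_{n+1}|),\qquad 
\mathbf E_n\xi_{n+1}=0,\qquad |\xi_{n+1}|\le|f_{n+1}|+\kappa. \tag{3}
$$

Let $\Gamma_i(x)$ be the covariance of $\xi_{n+1}$ given $(X_n,\Theta_n)=(x,i)$. It is continuous on $D$. Set

$$
Q_x=\sum_i\pi_i(x)\Gamma_i(x),\qquad q_x(p)=\langle Q_xp,p\rangle+\langle F(x),p\rangle^2 .
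$$

Then $Q_x$ is the matrix of the form in [**4**, Definition 3.5]. The point $x$ is *nondegenerate* if $Q_x$ is positive definite.

*Chain recurrence.* Let $\mathcal R(\Phi)$ be the chain recurrent set of $\Phi|\mathcal A$. A *component* is a connected component of $\mathcal R(\Phi)$. We use three facts of Conley [**9**]; see also [**4**, §5].

- (C1) Limit sets of bounded orbits lie in $\mathcal R(\Phi)$. An orbit whose alpha and omega limit sets lie in one component is contained in that component.
- (C2) Every $y\notin\mathcal R(\Phi)$ is in the basin of an attractor that does not contain $y$.
- (C3) If the maximal invariant subset of a compact set $N$ is nonempty and is not an attractor, then some point of $\partial N$ has its backward orbit in $N$.

A compact set $N\subset D$ is *admissible* if $\partial N\cap\mathcal R(\Phi)=\emptyset$. Every component $C$ has arbitrarily small admissible neighborhoods, since it has arbitrarily small neighborhoods that are open and closed in $\mathcal R(\Phi)$. It is *isolated* if $N\cap\mathcal R(\Phi)=C$ for some neighborhood $N$.

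Call $L\subset\mathcal A$ *quadratically chained* if, for all $p,p'\in L$ and $\eta>0$, there are points $y_1,\dots,y_k=p'$ of $D$ and times $t_i\ge1$ with

$$
|y_1-p|^2+\sum_{i<k}|\Phi_{t_i}(y_i)-y_{i+1}|^2<\eta .
$$

By the definition of the chaining number [**4**, Definition 2.4], this holds whenever $J(\Phi,L)<2$.

*Escape cost.* A *path* is an absolutely continuous map $h:[0,T]\to\mathbb R^d$. Its *action* is $\int_0^T|h'-F(h)|^2dt$, and its *cost* is

$$
I_\epsilon(h)=T+\frac1\epsilon\int_0^T|h'-F(h)|^2\,dt .
$$

*Definition 2.3.* For $N$ compact and $V\subset N$, the *escape cost* is

$$
\Lambda_\epsilon(V,N)=\sup_{x\in V}\ \inf\{I_\epsilon(h):\ h(0)=x,\ h(T)\notin\operatorname{int}N\}.
$$

We write $\Lambda_\epsilon(N)=\Lambda_\epsilon(N,N)$. Stopping a path when it first meets $\partial N$, we may always suppose that it stays in $N$.

*Excitation.* Let $\partial F(x)$ be Clarke's generalized Jacobian [**8**], which is $\{DF(x)\}$ when $F$ is $C^1$. It is locally bounded and has a closed graph. Moreover $F(y)-F(x)=A(y-x)$ for some $A$ in the convex hull of $\partial F([x,y])$ [**8**, §2.6]. A dot denotes differentiation of a function of $x$ along $\Phi$.

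*Definition 2.4.* A compact set $E\subset D$ is *excited* if there is a smooth map $R$ from $\mathbb R^d$ to the symmetric positive definite matrices such that

$$
\langle(\dot R(x)-2AR(x))p,p\rangle>0 \tag{4}
$$

whenever $x\in E$, $A\in\partial F(x)$, $p\ne0$ and $q_x(p)=0$.

By compactness, an excited set has an excited neighborhood. Proposition 3.3 gives criteria that do not mention $R$.

## 3. *Main results*

THEOREM 3.1. *Let $N$ be admissible and excited. There are $c,\kappa,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, all invariant measures $\nu^\epsilon$ and all Borel sets $V\subset N$,*

$$
\nu^\epsilon(V)\le\exp\big(\kappa\Lambda_\epsilon(V,N)-c\,\psi(1/\epsilon)\big).
$$

No tightness or irreducibility of (1) is assumed. The following consequence is immediate.

COROLLARY 3.2. *If $N$ is admissible and excited, and $\Lambda_\epsilon(N)=o(\psi(1/\epsilon))$, then $\nu^\epsilon(N)\le e^{-c\psi(1/\epsilon)}$ for small $\epsilon$.*

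We next explain how to check these assumptions. If $F$ is $C^1$, attach to $(x,p)$ the solution of the adjoint equation

$$
p'(t)=-DF(\Phi_t(x))^{\mathrm T}p(t),\qquad p(0)=p.
$$

Call $(x,p)$ *hidden* if $p\neq0$ and $q_{\Phi_t(x)}(p(t))=0$ for all $t\ge0$. In words, $p(t)$ stays orthogonal to the noise and to the flow.

PROPOSITION 3.3. *Let $C$ be a compact invariant set.*

(a) *If every minimal subset of $C$ contains a nondegenerate point, then $C$ is excited.*

(b) *Suppose $F$ is $C^1$. Then $C$ is excited if and only if $\sup_{t\ge0}|p(t)|=\infty$ for every hidden $(x,p)$ with $x\in C$.*

PROPOSITION 3.4. *Let $N\subset D$ be compact.*

(a) *Let $\ell_N(t)$ be the Lebesgue measure of $\{y:\Phi_s(y)\in N\text{ for }0\le s\le t\}$. Then, for all $t\ge0$,*

$$
\Lambda_\epsilon(N)\le1+t+\kappa\,\ell_N(t)^{2/d}/\epsilon .
$$

(b) *Suppose $N$ is a neighborhood of a component $C$ and $N\cap\mathcal R(\Phi)=C$. If $C$ is not an attractor and the union of its minimal subsets is quadratically chained, then $\epsilon\Lambda_\epsilon(N)\to0$.*

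Both propositions are proved in §5.

COROLLARY 3.5. *Suppose that $\psi(t)=\lambda t$ for some $\lambda>0$. Let $C$ be an excited component satisfying one of the following conditions:*

(i) *$C$ is isolated and is not an attractor, and the union of its minimal subsets is quadratically chained;*

(ii) *for some neighborhood of $C$, the points whose forward orbit stays in that neighborhood form a Lebesgue null set.*

*Then $C$ has a neighborhood $N$ such that $\nu^\epsilon(N)\le e^{-c/\epsilon}$ for small $\epsilon$.*

*Proof.* Take a small admissible and excited neighborhood $N$. We have $\epsilon\Lambda_\epsilon(N)\to0$, by Proposition 3.4(b) in case (i) and by Proposition 3.4(a) in case (ii). Apply Corollary 3.2. □

Corollary 3.5 contains [**4**, Theorem 3.7]. Indeed, (B1) gives Hypothesis 2.2 with $\psi(t)=t$. The minimal subsets of $C$ lie in $L(\Phi|C)$, so (B2) gives excitation by Proposition 3.3(a). Finally (B3) and (B4) give (i).

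The last result shows that $o$ cannot be replaced by $O$ in Corollary 3.2.

THEOREM 3.6. *Let $0<\gamma<1/2$. There is a planar process* (1), *with $m=1$ and $F$ globally Lipschitz, such that:*

(a) *Hypotheses 2.1 and 2.2 hold with $\psi(t)=\lambda t^\gamma$ for some $\lambda>0$, and every point is nondegenerate;*

(b) *$\mathcal R(\Phi)$ consists of a sink and the equilibrium $0$, which is not an attractor;*

(c) *$\Lambda_\epsilon(N)=O(\epsilon^{-\gamma})$ for an admissible neighborhood $N$ of $0$;*

(d) *invariant measures exist for small $\epsilon$, and their marginals on $\mathbb R^2$ converge weakly to $\delta_0$.*

For this same $F$, any nondegenerate noise satisfying Hypothesis 2.2 with $\psi(t)/t^\gamma\to\infty$ gives vanishing mass to $N$, by Corollary 3.2. Thus $\gamma$ is the exact critical tail exponent for this field.

## 4. *Examples*

*Momentum.* In Example 1.1, suppose that the average field is dissipative. Here $Q=\operatorname{diag}(0,\Sigma(x))$, where $\Sigma(x)$ is the asymptotic covariance of the sampled gradients. Suppose $\Sigma$ is positive definite on the projection of a component $C$. A hidden covector $(p_1,p_2)$ over $C$ would have $p_2\equiv0$, and the adjoint equation $p_2'=p_2-p_1$ would give $p_1\equiv0$. So $C$ is excited, and Corollary 3.5 applies when $C$ satisfies (i) or (ii).

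*One coin.* Let $f_{n+1}=F(X_n)\pm\sigma(X_n)$ with independent fair signs, where $F$ and $\sigma$ are smooth and $F$ is dissipative. If $(x,p)$ is hidden, differentiating $\langle p(t),\sigma(\Phi_t(x))\rangle=0$ shows that $p$ annihilates all the brackets $\operatorname{ad}_F^j\sigma(x)$, $j\ge0$. Hence $C$ is excited if these span $\mathbb R^d$ at each point of $C$.

Suppose that $F$ has finitely many equilibria and that $DF$ has a cyclic vector at each of them. Then the brackets span everywhere for a residual set of $\sigma$, by an argument familiar from generic observability [**1**]. At an equilibrium it suffices that $\sigma(x)$ be cyclic. Elsewhere the matrix $(\operatorname{ad}_F^j\sigma(x))_{0\le j<2d}$ depends submersively on the jet of $\sigma$. Matrices of size $d\times2d$ and rank less than $d$ have codimension $d+1$, so Thom's transversality theorem applies.

*Escape rates.* Let $N$ be admissible and excited. If $\ell_N$ decays exponentially, Proposition 3.4(a) gives $\Lambda_\epsilon(N)=O(\log(1/\epsilon))$, and Corollary 3.2 applies for every $\psi$ allowed by Hypothesis 2.2. Such decay holds near a nonattracting basic set of a $C^2$ Axiom A flow [**7**].

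If only $\ell_N(t)=O(t^{-a})$, the choice $t=\epsilon^{-d/(d+2a)}$ shows that $\psi(t)=\lambda t^\gamma$ suffices for $\gamma>d/(d+2a)$.

*Analytic gradients.* Let $F=-\nabla U$ be dissipative, with $U$ real analytic. Then $\mathcal R(\Phi)$ is the critical set of $U$, which has finitely many components. Let $C$ be an excited component which is not an attractor, and let $N$ be a small compact neighborhood of $C$.

Orbit segments in $N$ have uniformly bounded length [**18**], and points of $C$ are joined in $C$ by arcs of bounded length [**19**]. By (C3), each point of $N$ is therefore joined to $\partial N$ by a curve of bounded length, made of positively oriented orbits and an arc of equilibria. Run along it at speed $|F|+\sqrt\epsilon$. Then $|h'-F(h)|=\sqrt\epsilon$, so $\Lambda_\epsilon(N)=O(\epsilon^{-1/2})$. Thus $\psi(t)=\lambda t^\gamma$ suffices for every $\gamma>1/2$, however degenerate the critical points in $C$ may be.

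*Hörmander's condition cannot replace excitation.* In the one coin model take

$$
F(x,y)=\big(-x,\ y^2(1-y)-x^2\big),\qquad\sigma=(1,0).
$$

The fields $\sigma$ and $[\sigma,[\sigma,F]]=(0,-2)$ span the plane. The origin is an isolated component and is not an attractor. Yet for small $\epsilon$ the process never leaves $[-1,1]\times[-1,0]$, so it has invariant measures there. By Lemma 6.1 below, they converge to $\delta_0$. The obstruction is the constant hidden covector $(0,1)$ at the origin.

*Proof of Theorem 3.6.* Let $k=1/(1-2\gamma)>1$, and set

$$
F(x,y)=(b(x)-|y|,\,-y),\qquad
b(x)=\begin{cases}-x,&x\le-1,\\ |x|^k,&|x|\le1,\\ 2-x,&x\ge1.\end{cases}
$$

Then $\mathcal A=[0,2]\times\{0\}$ and (b) holds, with sink $(2,0)$. The idea is that noise in $y$ creates a drift of order $-\sqrt\epsilon$ in $x$, which traps the process near $0$.

At the point $(x,y)$ take

$$
f=F(x,y)+(G_1+\chi(x)Z,\ G_2).
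$$

Here $G_1,G_2,Z$ are independent, the $G_i$ are standard Gaussian, and $Z$ is symmetric with $\mathbf P(|Z|>t)=e^{-2\lambda t^\gamma}$. The continuous function $\chi:\mathbb R\to[0,1]$ equals $0$ for $x\le1$ and $1$ for $x\ge3/2$. Then (a) holds for every $\lambda>0$ and every bounded $D$.

For (c), let $N=[-1,1]^2$. Follow the flow for time $\log(1/\epsilon)$, so that $|y|\le\sqrt\epsilon$. Then use $h'=F(h)+(2\sqrt\epsilon,0)$. This costs $5$ per unit time, and the path leaves $N$ within time

$$
\int_{\mathbb R}\frac{dx}{|x|^k+\sqrt\epsilon}=O(\epsilon^{1/(2k)-1/2})=O(\epsilon^{-\gamma}).
$$

For (d), the function $W=x^2+2y^2$ satisfies $\Pi W\le(1-c\epsilon)W+\kappa\epsilon$ for small $\epsilon$. The chain is Feller, so invariant measures exist and form a tight family. By Lemma 6.1 it remains to show that $\nu^\epsilon([3/2,3]\times\mathbb R)\to0$.

Put $x_\epsilon=(\sqrt\epsilon/8)^{1/k}$ and $w=y/\sqrt\epsilon$. For a small $\theta>0$ define

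$$
H(x,y)=e^{\theta(x-x_\epsilon)/\sqrt\epsilon}\Big(1+\frac\theta4e^{-w^2}\Big),\qquad g=\min(H,1).
$$

One step sends $w$ to $w_1=(1-\epsilon)w+\sqrt\epsilon\,G_2$. Uniformly in $w$,

$$
\mathbf Ee^{-w_1^2}=\frac{1}{\sqrt{1+2\epsilon}}\exp\Big(-\frac{(1-\epsilon)^2w^2}{1+2\epsilon}\Big)
=e^{-w^2}\big(1+\epsilon(4w^2-1)\big)+O(\epsilon^2).
$$

For $0\le x\le x_\epsilon$ we have $\chi(x)=0$ and $b(x)\le\sqrt\epsilon/8$. Therefore

$$
\log\frac{\Pi H}{H}\le\theta\epsilon\Big(\frac18-|w|+\Big(w^2-\frac14\Big)e^{-w^2}+O(\theta)\Big)+O(\epsilon^2).
$$

Since $|w|e^{-w^2}\le1/2$ and $e^{-w^2}\ge1-2|w|$, we have $|w|-(w^2-\frac14)e^{-w^2}\ge\frac14$. Fix $\theta$ small, independently of $\lambda$. For small $\epsilon$ we get $\Pi H\le H$, hence $\Pi g\le g$, on this strip. For $x\ge x_\epsilon$ we have $g=1$, so $\Pi g\le g$ there too.

Let $c_1=\theta\,8^{-1/k}$, so that $\theta x_\epsilon/\sqrt\epsilon=c_1\epsilon^{-\gamma}$. For $x\le0$ we have $x+\epsilon b(x)\le0$, and so $\Pi g\le\Pi H\le3e^{-c_1\epsilon^{-\gamma}}$.

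Finally let $3/2\le x\le3$. The event $\{G_1\le0,\ Z\le-4/\epsilon\}$ has probability at least $\frac14e^{-4\lambda\epsilon^{-\gamma}}$. It sends the process into $\{x\le0\}$, where $g\le1/2$. So $\Pi g-g\le-\frac18e^{-4\lambda\epsilon^{-\gamma}}$ on this strip.

Since $\int(\Pi g-g)\,d\nu^\epsilon=0$, these bounds give

$$
\nu^\epsilon([3/2,3]\times\mathbb R)\le24\,e^{(4\lambda-c_1)\epsilon^{-\gamma}}.
$$

Choose $\lambda<c_1/4$. □

## 5. *Excitation and escape cost*

*Proof of Proposition 3.3.* To prove excitation it suffices to find, near $C$, a Lipschitz positive definite $R$ with continuous $\dot R$ satisfying (4). Indeed $\dot R=DR\cdot F$ almost everywhere, so mollifying changes $R$ and $\dot R$ arbitrarily little. Inequality (4) persists by compactness, and a partition of unity extends $R$ to $\mathbb R^d$.

(a) Let $a(x)$ be the distance from $x$ to the complement of the open set of nondegenerate points of $D$. Every omega limit set contains a minimal set, so every forward orbit in $C$ meets $\{a>0\}$. By compactness it does so before a common time $T$. The locally Lipschitz function

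$$
\varphi(x)=\int_0^T(T-t)\,a(\Phi_t(x))\,dt
$$

satisfies $\dot\varphi(x)=\int_0^Ta(\Phi_t(x))\,dt-Ta(x)$. So $\dot\varphi\ge c$ at the degenerate points of $C$. These are the only points at which (4) has to be checked, and $R=e^{M\varphi}I$ works for large $M$.

(b) Along the adjoint equation,

$$
\frac d{dt}\langle Rp(t),p(t)\rangle=\langle(\dot R-2DF\,R)p(t),p(t)\rangle, \tag{5}
$$

with the matrices evaluated at $\Phi_t(x)$. If $C$ is excited and $(x,p)$ is hidden, the right side is at least $c|p(t)|^2$. So $p(t)$ grows exponentially.

Conversely, suppose that all hidden covectors are unbounded. Write $q(t)=q_{\Phi_t(x)}(p(t))$, for $x\in C$ and $|p|=1$. There is $T_0$ such that $q=0$ on $[0,T_0]$ forces $|p(t)|\ge2$ for some $t\le T_0$. Otherwise a limit of counterexamples would be hidden and bounded. Iterating, $q=0$ on $[0,T]$ forces

$$
|p(T)|\ge2^{T/T_0-1}e^{-T_0\max_C\|DF\|}.
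$$

Fix $T$ such that the right side exceeds $1$. By compactness there is $M$ with

$$
|p(T)|^2-|p|^2+M\int_0^Tq(t)\,dt>0\qquad(x\in C,\ |p|=1). \tag{6}
$$

For $x$ near $C$, define $R(x)$ by

$$
\langle R(x)p,p\rangle=\int_0^T\big(|p(t)|^2+M(T-t)q(t)\big)\,dt .
$$

Differentiating along the adjoint equation and using (5), we get

$$
\langle(\dot R-2DF\,R)p,p\rangle=|p(T)|^2-|p|^2+M\int_0^Tq(t)\,dt-MTq_x(p). \tag{7}
$$

By (6), this proves (4).

This $R$ may be only continuous. Repeat the construction with smooth uniform approximations of $DF$ and of $x\mapsto q_x$. The new $R$ is $C^1$. By its definition and the corresponding identity (7), both $R$ and $\dot R$ change arbitrarily little, so (4) persists. □

*Proof of Proposition 3.4.* For $x,y$ in a bounded set, the path $h(t)=\Phi_t(x)+t(y-\Phi_1(x))$ joins $x$ to $y$ in unit time. Since $F$ is locally Lipschitz,

$$
\int_0^1|h'-F(h)|^2dt\le\kappa|y-\Phi_1(x)|^2. \tag{8}
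$$

(a) Let $x\in N$. Any ball centered at $\Phi_1(x)$ with volume larger than $\ell_N(t)$ contains a point $y$ whose orbit is outside $N$ at some time in $[0,t]$. Join $x$ to $y$ as in (8), then follow the orbit of $y$.

(b) By (C1), $C$ is the maximal invariant subset of $N$. By (C3), some $y\in\partial N$ has its backward orbit in $N$. Then $\alpha(y)\subset C$. Choose a point $p'$ in a minimal subset of $\alpha(y)$.

We claim that every $x\in N$ is joined to the complement of $\operatorname{int}N$ by paths of arbitrarily small action. This is clear if the orbit of $x$ leaves $N$. Otherwise $\omega(x)\subset C$, and we choose $p$ in a minimal subset of $\omega(x)$.

Follow the orbit of $x$, for a time at least $1$, until it is close to $p$. Next follow a pseudo-orbit from $p$ to $p'$ whose squared jumps have a small sum, with the endpoint $p'$ replaced by a nearby point of the backward orbit of $y$. Then follow that orbit to $y$. Each jump comes after an orbit segment of duration at least $1$, so (8) realizes it at an action bounded by $\kappa$ times its square. This proves the claim.

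Fix $\eta>0$ and $x\in N$. There is a path of action less than $\eta$ from $\Phi_1(x)$ to the complement of $\operatorname{int}N$. By (8), all points near $x$ are joined to $\Phi_1(x)$ in unit time with action less than $\eta$. A finite cover of $N$ gives $T_\eta<\infty$ such that $\Lambda_\epsilon(N)\le T_\eta+2\eta/\epsilon$ for all $\epsilon$. □

## 6. *Mass outside the chain recurrent set*

The next lemma does not use excitation.

LEMMA 6.1. *For every compact set $E\subset D\setminus\mathcal R(\Phi)$ there is $c>0$ such that $\nu^\epsilon(E)\le e^{-c\psi(1/\epsilon)}$ for small $\epsilon$.*

*Proof.* It suffices to treat a neighborhood of a point $y\in E$. By (C2), $y\in B\setminus A$ for an attractor $A$ with basin $B$. For the Lipschitz field $\operatorname{dist}(\cdot,D^c)F$, the set $A$ is an attractor with basin $B\cap D$. Wilson's converse Lyapunov theorem [**24**] therefore gives a smooth proper function $U:B\cap D\to[0,\infty)$, vanishing exactly on $A$, with $\langle\nabla U,F\rangle<0$ off $A$.

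Choose $0<a<a'<U(y)<b'<b$. Flatten $U$ above the level $b+2$, and extend it by a constant. It is now smooth on $\mathbb R^d$ and constant outside a compact set. The set $\{U\le b+1\}$ is an unchanged compact subset of $D$.

For a small $\beta>0$, put

$$
s=\beta\psi(1/\epsilon),\qquad H(x,i)=\exp\big(sU(x+\epsilon u_i(x))\big).
$$

By (2), $s\epsilon\le\beta\psi(1)$. Start the process at $(x,i)$ with $x\in D$, and let $\Delta=U(Y_1)-U(Y_0)$. By (3) and Taylor's formula,

$$
\mathbf E\Delta=\epsilon\langle\nabla U(x),F(x)\rangle+O(\epsilon^2),\qquad
|\Delta|\le\kappa_1\min\big(\epsilon(1+|f_1|),1\big).
$$

If $\beta\kappa_1\le1/2$, then (2) and the subadditivity of $\psi$ give $s|\Delta|\le\frac12(\psi(1)+\psi(|f_1|))$. Also $(1+t)^2\le\kappa e^{\psi(t)/2}$. From $e^z\le1+z+z^2e^{|z|}$ and Hypothesis 2.2 we obtain

$$
\Pi H/H\le1+s\epsilon\big(\langle\nabla U(x),F(x)\rangle+\kappa\epsilon+\kappa s\epsilon\big),
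$$

with $\kappa$ independent of $\beta$. Fix $\beta$ small. For small $\epsilon$ it follows that

$$
\Pi H\le(1-cs\epsilon)H\ \text{ on }\{a\le U\le b+1\},\qquad \Pi H\le\kappa e^{sa}\ \text{ on }\{U<a\}.
$$

Let $g=\min(H,e^{sb})$. Where $H\ge e^{sb}$ we have $\Pi g\le g$, whatever the law of the increment. Elsewhere $U(x)\le b+1$ and $\Pi g-g\le\Pi H-H$. On the neighborhood $O=\{a'<U<b'\}$ of $y$ we have $ce^{sa'}\le H<e^{sb}$. Hence, everywhere,

$$
\Pi g-g\le\kappa e^{sa}-cs\epsilon\,e^{sa'}\mathbf 1_O .
$$

Integrating against $\nu^\epsilon$ gives $\nu^\epsilon(O)\le\kappa(s\epsilon)^{-1}e^{-s(a'-a)}$. The prefactor is absorbed in the exponential because $\psi(t)/\log t\to\infty$. □

## 7. *Proof of Theorem 3.1*

*Following a path.* We first deduce the theorem from the next proposition. Its constants are independent of the path, whose duration may grow as $\epsilon\to0$.

PROPOSITION 7.1. *Let $N\subset D$ be compact and excited, and let $r_0>0$. There are $\eta,\kappa,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and the path $h:[0,T]\to N$ satisfies $\epsilon(1+I_\epsilon(h))\le\eta$, then, for $X_0=h(0)$ and any $\Theta_0$,*

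$$
\mathbf P\big(|X_n-h(T)|\le r_0\text{ for some }n\le2T/\epsilon\big)\ge e^{-\kappa(1+I_\epsilon(h))}.
$$

Let $N$ be as in Theorem 3.1. Choose $r_0$ so that the closed $r_0$-neighborhood $E$ of $\partial N$ lies in $D\setminus\mathcal R(\Phi)$. Write $\Lambda=\Lambda_\epsilon(V,N)$.

Suppose first that $\epsilon(\Lambda+2)\le\eta$. Each $x\in V$ is joined in $N$ to $\partial N$ by a path with $T\le I_\epsilon(h)\le\Lambda+1$. With $n_0=\lfloor2\eta/\epsilon^2\rfloor$, Proposition 7.1 gives

$$
\sum_{n=0}^{n_0}\mathbf P_{x,i}(X_n\in E)\ge e^{-\kappa(\Lambda+2)}\qquad(x\in V,\ i\in\mathcal X).
$$

Integrate over $V\times\mathcal X$, and use invariance and Lemma 6.1:

$$
\nu^\epsilon(V)\le(n_0+1)\,e^{\kappa(\Lambda+2)}\,\nu^\epsilon(E)\le(n_0+1)\,e^{\kappa(\Lambda+2)-c\psi(1/\epsilon)}.
$$

Halving $c$ absorbs the factor $(n_0+1)e^{2\kappa}$ for small $\epsilon$.

If instead $\epsilon(\Lambda+2)>\eta$, then $\Lambda\ge\eta/(2\epsilon)$ for small $\epsilon$. By (2), the asserted bound is at least $1$ once $\kappa$ is large enough. This proves Theorem 3.1. □

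*Proof of Proposition 7.1.* We change the law of the noise, and the speed at which $h$ is traversed, so that the process stays near $h$. We then bound the entropy of this change of law.

*Step 1: a contraction inequality.* Let $R$ be given by Definition 2.4 and let $S=R^{-1}$. By (4) and compactness, there is $k>0$ such that

$$
\langle(\dot R(z)-2AR(z))p,p\rangle+2kq_z(p)\ge c|p|^2
$$

for all $z\in N$, $A\in\partial F(z)$ and $p\in\mathbb R^d$. Since $\partial F$ has a closed graph, this persists, with a smaller $c$, for $A\in\partial F(z')$ with $|z'-z|\le r_1$, if $r_1$ is small. It also passes to convex combinations of such $A$. The mean value property then gives $c_0>0$ such that

$$
2\langle p,F(z+e)-F(z)\rangle-\langle\dot R(z)p,p\rangle-2kq_z(p)\le-c_0|e|^2 \tag{9}
$$

for $z\in N$, $|e|\le r_1$ and $p=S(z)e$.

*Step 2: constants.* Put $\kappa_0=1+4k\max_N\|S\|^2$ and $\delta=c_0/(4\kappa_0)$. By Hypothesis 2.2, there is $M$ such that $\mathbf E_n(|\xi_{n+1}|^2\mathbf 1_{|f_{n+1}|>M})\le\delta$ whenever $X_n\in D$. The variable

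$$
\zeta_{n+1}=\xi_{n+1}\mathbf 1_{|f_{n+1}|\le M}-\mathbf E_n\big(\xi_{n+1}\mathbf 1_{|f_{n+1}|\le M}\big)
$$

is then bounded and centered, and

$$
\|\mathbf E_n(\xi_{n+1}\zeta_{n+1}^{\mathrm T})-\Gamma_{\Theta_n}(X_n)\|\le\delta. \tag{10}
$$

The matrices $2kS(Q-\Gamma_i)S$ are continuous in $z$ and have $\pi$-mean zero. Solve the Poisson equation for them, and approximate the solution uniformly by Lipschitz maps. This gives symmetric matrices $B_i(z)$, Lipschitz on $N$, with

$$
\Big\|B_i-\sum_jK_{ij}B_j-2kS(Q-\Gamma_i)S\Big\|\le\delta\quad\text{on }N. \tag{11}
$$

Finally choose $r\le\min(r_1,r_0/2,1)$ so small that:

- the closed $2r$-neighborhood of $N$ lies in $D$;
- $\|\Gamma_i(x)-\Gamma_i(z)\|\le\delta$ for $z\in N$ and $|x-z|\le2r$;
- $k|\langle F(z),p\rangle|\le1/2$ and $k|\langle p,\zeta_{n+1}\rangle|\le1/2$ for $z\in N$, $|e|<r$ and $p=S(z)e$.

We shall reduce $r$ once more in Step 4. The constants implied by $O(\cdot)$ below do not depend on $r$, $\epsilon$ or $h$. We take $\eta\le1$.

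*Step 3: the new law.* Starting from $t_0=0$, define

$$
z_n=h(t_n),\qquad e_n=Y_n-z_n,\qquad p_n=S(z_n)e_n,\qquad 
t_{n+1}=t_n+\epsilon\big(1+k\langle F(z_n),p_n\rangle\big),
$$

up to the stopping time

$$
\tau=\min\{n:\ |e_n|\ge r\ \text{ or }\ t_n>T-2\epsilon\}.
$$

For $n<\tau$ we have $\epsilon/2\le t_{n+1}-t_n\le3\epsilon/2$ and, for small $\epsilon$, $|X_n-z_n|\le2r$. In particular $\tau\le2T/\epsilon$ and $t_\tau\le T$. Let $\widetilde{\mathbf P}$ be the probability measure with density

$$
\frac{d\widetilde{\mathbf P}}{d\mathbf P}=\prod_{n<\tau}(1+w_{n+1}),\qquad w_{n+1}=-k\langle p_n,\zeta_{n+1}\rangle .
$$

Each factor lies in $[1/2,3/2]$ and has conditional mean $1$.

*Step 4: one step of the error.* Put $v=h'-F(h)$ and

$$
a_n=\int_{t_n}^{t_{n+1}}|v|^2dt,\qquad b_n=\int_{t_n}^{t_{n+1}}|v|\,dt .
$$

Then $b_n^2\le2\epsilon a_n$ and $a_n\le\eta\le1$. Fix $n<\tau$. Write $i,z,e,p$ for $\Theta_n,z_n,e_n,p_n$, and $\Delta$ for increments from $n$ to $n+1$. The increment $\Delta z$ is $\mathcal F_n$-measurable, and

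$$
\Delta z=\epsilon\big(1+k\langle F(z),p\rangle\big)F(z)+O(\epsilon^2+b_n). \tag{12}
$$

We have $\widetilde{\mathbf E}_n\xi_{n+1}=-k\mathbf E_n(\xi_{n+1}\zeta_{n+1}^{\mathrm T})p$ and $X_n=z+e+O(\epsilon)$. Thus (3), (10) and (12) give

$$
\widetilde{\mathbf E}_n\Delta e=\epsilon\big[F(z+e)-F(z)-k\Gamma_i(z)p-k\langle F(z),p\rangle F(z)+\omega\big]+O(\epsilon^2+b_n), \tag{13}
$$

where $|\omega|\le2k\delta|p|$. They also give $\widetilde{\mathbf E}_n|\Delta e|^2=O(\epsilon^2+b_n^2)$. Since $\dot S=-S\dot RS$, it follows from (12) that

$$
S(z_{n+1})-S(z)=-\epsilon S(z)\dot R(z)S(z)+O(\epsilon|e|+\epsilon^2+b_n). \tag{14}
$$

Let $\rho_n=\epsilon|e|^3+\epsilon^2+b_n|e|+b_n^2$. The increment of $\langle S(z_n)e_n,e_n\rangle$ equals

$$
\langle(S(z_{n+1})-S(z))e,e\rangle+2\langle S(z_{n+1})e,\Delta e\rangle+\langle S(z_{n+1})\Delta e,\Delta e\rangle .
$$

Insert (13) and (14), and apply (9). The conditional expectation of this increment is at most

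$$
-c_0\epsilon|e|^2+2k\epsilon\langle(Q_z-\Gamma_i(z))p,p\rangle+4k\delta\epsilon|p|^2+O(\rho_n). \tag{15}
$$

The matrices $B_i$ remove the second term. Indeed,

$$
\widetilde{\mathbf P}(\Theta_{n+1}=j\mid\mathcal F_n)=K_{ij}(z)+O(|e|+\epsilon).
$$

Replacing $(z_{n+1},e_{n+1})$ by $(z,e)$ in $\langle B_{\Theta_{n+1}}(z_{n+1})e_{n+1},e_{n+1}\rangle$ changes its conditional expectation by $O(\epsilon+b_n)$. So, by (11), the conditional expectation of the increment of $\epsilon\langle B_{\Theta_n}(z_n)e_n,e_n\rangle$ is at most

$$
-2k\epsilon\langle(Q_z-\Gamma_i(z))p,p\rangle+\delta\epsilon|e|^2+O(\rho_n). \tag{16}
$$

Define

$$
W_n=\big\langle\big(S(z_n)+\epsilon B_{\Theta_n}(z_n)\big)e_n,e_n\big\rangle .
$$

Adding (15) and (16), and recalling the choice of $\delta$, we get $\widetilde{\mathbf E}_n\Delta W\le-\frac34c_0\epsilon|e|^2+\kappa\rho_n$. Reduce $r$ so that $\kappa r\le c_0/8$. Since $b_n^2\le2\epsilon a_n$, we also have $\kappa b_n|e|\le\frac18c_0\epsilon|e|^2+\kappa'a_n$ for some constant $\kappa'$. Hence

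$$
\widetilde{\mathbf E}_n\Delta W\le-\tfrac12c_0\epsilon|e_n|^2+\kappa(\epsilon^2+a_n)\qquad(n<\tau). \tag{17}
$$

*Step 5: conclusion.* For small $\epsilon$ we have $W_n\ge c|e_n|^2$, and $W_0=O(\epsilon^2)$. Sum (17) up to $\tau$, using $\tau\le2T/\epsilon$ and $\sum_{n<\tau}a_n\le\int_0^T|v|^2dt$. This gives

$$
\widetilde{\mathbf E}|e_\tau|^2+\epsilon\,\widetilde{\mathbf E}\sum_{n<\tau}|e_n|^2\le\kappa\epsilon\big(1+I_\epsilon(h)\big). \tag{18}
$$

Choose $\eta$ so that $\kappa\eta\le r^2/2$. By Chebyshev's inequality, the event $\mathcal E=\{|e_\tau|<r\}$ has $\widetilde{\mathbf P}(\mathcal E)\ge1/2$. On $\mathcal E$ we have $T-2\epsilon<t_\tau\le T$. For small $\epsilon$ it follows that

$$
|X_\tau-h(T)|\le r+O(\sqrt\epsilon)\le r_0 .
$$

It remains to bound $\mathbf P(\mathcal E)$ from below. For $n<\tau$,

$$
\widetilde{\mathbf E}_n\log(1+w_{n+1})\le\widetilde{\mathbf E}_nw_{n+1}=\mathbf E_nw_{n+1}^2\le\kappa|e_n|^2 .
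$$

By (18), the relative entropy $\mathcal H$ of $\widetilde{\mathbf P}$ with respect to $\mathbf P$ is at most $\kappa(1+I_\epsilon(h))$. Relative entropy decreases on passing to the partition $\{\mathcal E,\mathcal E^c\}$, so

$$
\mathcal H\ge\widetilde{\mathbf P}(\mathcal E)\log\frac1{\mathbf P(\mathcal E)}-\log2 .
$$

Therefore $\mathbf P(\mathcal E)\ge\frac14e^{-2\mathcal H}$, which proves the proposition. □
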